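# The Number of Stages in Graph-Constrained Group Testing with Random Defectives

Claude

*Autonomous unpublished manuscript*

***Abstract*—In graph-constrained group testing, the items are the $n$ vertices of a connected graph and every pool must induce a connected subgraph. Karbasi and Zadimoghaddam showed that a uniformly random set of at most $d$ defectives can be identified in $\log n$ stages with $O(d\log n)$ tests on average. We ask how many stages are really needed for zero-error identification when $m=n/d$ is large.**

**On every 3-connected graph, we use $d\log_2 m+O(d\sqrt{\log m})$ tests on average, in only $\log_2(\log\log m/\log\log\log m)+O(1)$ stages. This number of tests is asymptotically optimal even for fully adaptive testing without constraints. For $n^{\epsilon}\le d\le n^{1-\epsilon}$, the number of stages is optimal up to an additive constant on some graphs of arbitrarily large fixed connectivity. The result fails for 2-connected graphs. More generally, for every connected graph and every budget of $Kd$ expected tests with $\log^3m\le K\le m$, we determine the least number of stages up to a constant factor and an additive $\log_2\log\log m$.**

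## I. Introduction

Group testing identifies a small set $\mathcal D$ of defective items by testing pools of items. A test is positive if its pool contains a defective. In network monitoring a pool is the set of routers visited by a probe, so it must be connected in a given graph $G$. Probes are sent in parallel stages, and each stage may depend on earlier outcomes. One would like both few tests and few stages.

When the defectives are placed adversarially, sparse graphs can make pooling useless. On the 3-connected graph $K_{3,n-3}$, four defectives already force $n-O(1)$ tests. Karbasi and Zadimoghaddam [1] found that random defectives behave much better. If $\mathcal D$ is uniform among the sets of size at most $d$, then on every connected graph $l$ stages and $O(l\,d\,n^{1/l})$ expected tests suffice. Their method turns $G$ into a path by walking around a spanning tree, and it takes about $\log n$ stages to reach $O(d\log n)$ tests. This leaves the following question.

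> On which graphs can random defectives be found with as few tests as in unconstrained testing, and with little adaptivity?

We show that connectivity three is enough, although the number of defectives may be far larger than every degree of the graph. Put $m=n/d$ and assume that $m$ is large. For a budget of $Kd$ tests, put
$$\beta=\log_2\frac{\log\log m}{\log\log K}.$$
For zero-error algorithms and the prior of [1], our contributions are as follows.

- On every 3-connected graph, $d\log_2m+O(d\sqrt{\log m})$ expected tests and $\log_2(\log\log m/\log\log\log m)+O(1)$ stages suffice. For $2\log m\le K\le m$, a budget of $Kd$ expected tests can be met in $\beta+O(1)$ stages. In particular, an absolute constant number of stages gives $d\,m^{o(1)}$ tests.
- This trade-off is sharp up to an additive constant in the number of stages. For fixed $k$ and $\epsilon>0$, and $n^\epsilon\le d\le n^{1-\epsilon}$, there are large $k$-connected graphs on which $\beta-1$ stages are necessary. A cycle, which is 2-connected, needs $\Omega(\log m/\log K)$ stages.
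- For every connected graph we define a parameter $\sigma$ that measures how much of the graph behaves like a path. For $\log^3m\le K\le m$, the least number of stages lies between $\sigma/9$ and $\beta+O(\sigma)$.

The algorithm rests on a structural result, Lemma IV.5. Every connected graph has a single spanning tree whose long paths can be duplicated locally, at all scales at once, except where the graph itself is path-like. The duplicates let a pool pass around the defectives. Once a suitable connected set is known to be negative, the pieces attached to it can be pooled freely.

Section II reviews earlier work and Section III fixes the model. Section IV proves the lower bounds, the structural result, and the guarantee for the algorithm, in that order.

## II. Related Work

Without constraints, two stages identify random defectives with an order-optimal expected number of tests [2], and a bounded number of stages attains the counting bound with vanishing error probability. See [3] for a survey.

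Graph constraints were introduced by Harvey et al. [4] and studied further by Cheraghchi et al. [5] and by Spang and Wootters [6]. These papers give non-adaptive designs. Their general results for $d$ defectives require the edge connectivity, the minimum degree or the edge expansion to be at least of order $d$. This also applies to the remark on random failures in [6]. To our knowledge, the bound of [1] was the best multi-stage guarantee for random defectives that holds on all 3-connected graphs. We use its splitting strategy in the first step of our algorithm.

A natural way to remove the constraints is to pack disjoint connected dominating sets. No constant connectivity guarantees even two such sets [7], so we allow a small overlap. The idea that path-like parts should be the only obstruction comes from a theorem of Conley, Gaboriau, Marks and Tucker-Drob [8]. They show that an aperiodic, locally finite, measure-preserving graph has a one-ended spanning subforest almost everywhere exactly when it is almost nowhere two-ended. We do not use that theorem, since we need a finite statement with polynomial bounds that also covers two-ended graphs such as ladders.

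Several techniques below are borrowed. Building a spanning tree by repeated clustering and contraction goes back to Alon, Karp, Peleg and West [9]. The leaf-exchange argument in Theorem IV.2 is of the kind used by Kleitman and West [10]. Binary labelling of a lone defective and random constructions of covering families are standard [3].

## III. Setting and Notation

Let $G=(V,E)$ be a connected graph on $n$ vertices. A test is *admissible* if it induces a connected subgraph of $G$. Let $d\ge1$ be an integer, and put $m=n/d$ and $p=1/m$. We assume throughout that $m$ exceeds a sufficiently large absolute constant. We write $\log$ for $\log_2$, and constants in $O(\cdot)$ are absolute.

Under the *uniform prior* of [1], $\mathcal D$ is uniform among the sets of size at most $d$. Then $|\mathcal D|=d$ with probability at least $1/2$. Our upper bounds use only the inequality
$$\Pr[S\subseteq \mathcal D]\le p^{|S|}\qquad\text{for all }S\subseteq V. \tag{1}$$
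It holds for the uniform prior, and also when vertices are defective independently with probability $p$.

An $l$-stage algorithm performs at most $l$ batches of admissible tests and must always output $\mathcal D$. Its *cost* is its expected number of tests. Under the uniform prior every algorithm, even without constraints, has cost at least $\log\binom nd\ge d\log m$. Our algorithm is deterministic, and our lower bounds allow randomization.

For nonempty $S\subseteq V$, the *torso* $G\langle S\rangle$ has vertex set $S$. Two vertices are adjacent in it if $G$ joins them by a path with no inner vertex in $S$. Two facts follow directly from the definition.

- A connected set of $G$ that meets $S$ does so in a connected set of $G\langle S\rangle$.
- If $S'\subseteq S$, then $G\langle S\rangle\langle S'\rangle=G\langle S'\rangle$.

A path in a graph is *bare* if all its vertices have degree at most two in that graph.

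## IV. Main Results

We begin with the parameter that governs the number of stages.

**Definition IV.1.** *A set $S\subseteq V$ is a* thread *if $G\langle S\rangle$ is a path or a cycle. Let $\tau(L)$ be the largest number of vertices covered by disjoint threads that each have at least $L$ vertices. For $3\le K\le m$, let $\sigma=\sigma(G,m,K)$ be the least positive integer such that*
$$\tau(L)\le Kn\,L^{-1/\sigma}\qquad\text{for all real }1\le L\le m .$$

Single vertices and vertex sets of bare paths are threads. So are nonempty subsets of threads. A thread of a torso of $G$ is a thread of $G$.

We always have $\sigma\le\lceil\log m/\log K\rceil$, with equality for paths and cycles. A thread with at least four vertices contains two vertices $u,v$ that are not adjacent in its torso, and the at most two torso neighbours of $u$ separate $u$ from $v$ in $G$. Hence threads in a 3-connected graph have at most three vertices, and $\sigma=1$.

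**Theorem IV.2.** *Let $G$ be any connected graph and let $\log m\le K\le m$. Under the uniform prior, every algorithm of cost at most $Kd$ has at least $\sigma/9$ stages.*

*Proof:* Suppose that the algorithm has $l\ge1$ stages and that $\sigma\ge4l+6$. It suffices to derive a contradiction. By the minimality of $\sigma$, there is $L\le m$ with $\tau(L)>Kn/\Lambda$, where $\Lambda=L^{1/(\sigma-1)}$. Since $\tau(L)\le n$, we have $\Lambda>K$. Put
$$M=\lceil\Lambda\rceil,\qquad \ell=M^{3(l+1)}\le\Lambda^{4l+4}\le L/100 .$$
Let $Y$ be a union of disjoint threads of size at least $L$ with $|Y|=\tau(L)$, and let $H=G\langle Y\rangle$.

*Finding bare paths.* Take a spanning tree of $H$ with as many leaves as possible. Any set of leaves has a complete torso, so each thread contains at most three leaves. The tree therefore has at most $6|Y|/L$ vertices of degree other than two. Its remaining vertices form at most $6|Y|/L$ paths.

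Let $v$ lie on one of these paths, but not among its first two or last two vertices. Suppose that $H$ has a non-tree edge $vw$. The tree path from $v$ to $w$ begins with $v,x,y$, where $x$ and $y$ have degree two in the tree. Replacing $xy$ by $vw$ increases the number of leaves, whether or not $y=w$. So $v$ has degree two in $H$. Consequently $H$ has disjoint bare paths of exactly $\ell$ vertices that cover all but at most $6(5+\ell)|Y|/L\le |Y|/2$ vertices.

Call such a path *live* if it contains exactly one defective. By (1), this has probability at least $p\ell/2-(p\ell)^2\ge p\ell/4$. The expected number of live paths is thus at least $p|Y|/8\ge Kd/(8M)$.

*Revealing information.* We reveal all of $\mathcal D$ except the positions of the defectives in the live paths. We maintain the following invariant. Each live path has a known interval containing its defective. Given the revealed information, these defectives are independent and uniform in their intervals, and all earlier outcomes are determined.

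Consider the tests of the next stage. Divide each interval into $M^3$ equal parts. The first $M^2$ parts form one *margin*, and the last $M^2$ parts form the other. A test *splits* a part if it contains some but not all of it. We proceed in three steps.

1. Reveal the part that contains each defective.
2. If that part is in a margin, reveal the defective itself.
3. For each test that contains no defective revealed in step 2, reveal every defective whose part the test splits.

A path stops being live when its defective is revealed. For the other paths, the revealed part becomes the new interval. Each test now contains a revealed defective or splits none of the new intervals, so the invariant holds again.

Step 2 removes each live path with probability $2/M$. For step 3, fix a test. It meets each bare path in an interval or in the complement of an interval, so it splits at most two parts per path. Let $h$ be the number of live paths in which it splits a part outside the margins. If $h\ge2$, the test is confined to none of these paths. By connectivity it then contains a whole margin in each of them. Hence, for $h\geq 1$, the expected number of paths that it removes is at most
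$$h\cdot\frac{2}{M^3}\Big(1-\frac1M\Big)^{h-1}\le\frac2{M^2}.$$

We have $l\le\sigma/4\le M/4$. After $l$ stages, the expected number of live paths is therefore at least
$$\Big(1-\frac2M\Big)^l\frac{Kd}{8M}-\frac{2Kd}{M^2}\ \ge\ \frac{Kd}{16M}-\frac{2Kd}{M^2}\ >\ 0 .$$
With positive probability, some defective is still uniform in an interval of $M^3$ vertices. The algorithm then errs with positive probability. ∎

Graphs without long threads present a second, much weaker obstruction. For $w$ dividing $n$, let $G_{n,w}$ consist of $n/w$ *layers* of $w$ vertices arranged in a cycle. Two vertices are adjacent if they lie in the same layer or in consecutive layers. For large $n$ this graph is $2w$-connected. About $\log K$ well-placed defectives can make $K$ parallel tests positive, and thereby hide a stretch of the ring for one stage.

**Theorem IV.3.** *Fix $w\ge2$ and $\epsilon>0$. Let $n$ be a sufficiently large multiple of $w$, let $n^\epsilon\le d\le n^{1-\epsilon}$, and let $\log m\le K\le m$. Under the uniform prior, every algorithm of cost at most $Kd$ on $G_{n,w}$ has at least $\beta-1$ stages.*

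*Proof:* Suppose that the algorithm has $l<\beta-1$ stages. Stop it before it exceeds $4Kd$ tests. By Markov's inequality, it still identifies a uniformly random $d$-set with probability at least $1/4$.

Now let vertices be defective independently with probability $p$. The most likely value of $|\mathcal D|$ is $d$, so the stopped algorithm succeeds with probability at least $1/(4n+4)$. Fix its random choices so that this remains true. We show that its success probability is in fact smaller.

Put $\kappa_0=4K$ and $\ln\kappa_{r+1}=100w(\ln\kappa_r)^2$. Then
$$100w\ln\kappa_l=(100w\ln\kappa_0)^{2^l}\le(\log m)^{2/3},$$
so $\kappa_l=n^{o(1)}$. We maintain the following invariant after $r$ stages, except with probability $2rn^{-4}$. There are at least $d/\kappa_r$ disjoint *windows*, each made of at least $m/\kappa_r$ consecutive layers. The status of every vertex outside the windows has been revealed, and this determines all outcomes so far. The vertices inside are still defective independently with probability $p$. Such windows clearly exist for $r=0$.

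Write $\kappa=\kappa_r$ and consider the next stage, which has at most $\kappa d$ tests. Each test meets either all layers or an arc of layers with two end layers. At least half of the windows contain at most $4\kappa^2$ end layers. In each of these, choose two adjacent runs of at least $m/\kappa^4$ layers each, containing no end layer. Call them the *shield* and the *interior*. Every test that meets either run meets all layers of both.

Call a test *long* if it meets at least $\kappa^6$ shields, and *short* otherwise. A long test contains at least $\kappa^2m$ shield vertices. Except with probability $\kappa d\,e^{-\kappa^2}\le n^{-4}$, every long test contains a defective in a shield.

By averaging, at least $d/(4\kappa)$ shields each meet at most $4\kappa^8$ short tests. Call such a shield *closed* if each of these tests contains a defective of that shield. To bound the probability of this, divide the shield into $j=\lceil9w\ln\kappa\rceil$ strips of at least $m/\kappa^5$ layers, and expose the strips in order. In each layer of the next strip, some vertex lies in at least a $1/w$ fraction of the tests not yet hit. With probability at least $\kappa^{-6}$, one of these vertices is defective. Since $4\kappa^8(1-1/w)^j<1$, the shield is closed with probability at least
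$$\kappa^{-6j}\ge e^{-60w(\ln\kappa)^2}.$$

Different shields are closed independently, and the expected number of closed shields is at least $2d/\kappa_{r+1}$. By the Chernoff bound, at least $d/\kappa_{r+1}$ are closed, except with probability $e^{-d/(4\kappa_{r+1})}\le n^{-4}$. Take their interiors as the new windows and reveal everything else. Each test of this stage that meets a new window contains a revealed defective. The choice of windows depended only on the shields, so the invariant holds again.

After $l$ stages, at least $dm/\kappa_l^2$ vertices remain unobserved. The success probability is at most $2ln^{-4}+e^{-d/\kappa_l^2}<1/(4n+4)$, a contradiction. ∎

The same bound holds for every connected spanning subgraph of $G_{n,w}$. For $w=2$ this includes the prism, which is cubic, planar and 3-connected.

### A. A Spanning Tree with Local Detours

We need two elementary ways to cut a tree. A *$t$-net* of a graph is a set of vertices at distance less than $t$ from every vertex.

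**Lemma IV.4.** *Let $b,t\ge1$ be real.*

*(a) The edges of a tree with $e$ edges can be partitioned into at most $1+4e/b$ subtrees with at most $b$ edges each.*

*(b) From a tree with $N$ vertices one can delete at most $N/t$ edges so that every component has radius less than $t$. Hence every connected graph on $N$ vertices has a $t$-net of size at most $1+N/t$.*

*Proof:* Root the tree. For (a), let $b'=\lfloor b\rfloor$. While more than $b'$ edges remain, take a deepest vertex with at least $b'/2$ edges below it. Each branch below it has at most $\lceil b'/2\rceil$ edges, so some union of these branches has between $b'/2$ and $b'$ edges. Split off that union.

For (b), while the height is at least $\lceil t\rceil$, cut off a full rooted subtree of height exactly $\lceil t\rceil-1$. Each such subtree has at least $t$ vertices. ∎

Let $Q\subseteq V$ be connected and let $x,y\in Q$. The *hinges* of $(Q,x,y)$ are the vertices that lie on every $x$–$y$ path in $G[Q]$, including $x$ and $y$. They appear in the same order on all such paths. The torso of $G[Q]$ on the hinges is the path in that order. By Menger's theorem, applied between consecutive hinges, $G[Q]$ contains two $x$–$y$ paths that meet only in the hinges.

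**Lemma IV.5.** *Every connected graph $G$ has a spanning tree $T$ with the following property. Delete any $q-1$ edges of $T$, let $Q_1,\dots,Q_q$ be the resulting components, and choose any $x_i,y_i\in Q_i$. Then the hinges of all the triples $(Q_i,x_i,y_i)$ together can be covered by $O\big(n(q/n)^{1/42}\big)$ threads of $G$.*

*Proof:* *Construction.* Put
$$\Delta_0=1,\qquad\delta_j=4\Delta_j^2,\qquad\Delta_{j+1}=2\delta_j^3\Delta_j=128\Delta_j^7 .$$
We build spanning forests $T_0\subseteq T_1\subseteq\cdots$ such that every path in $T_j$ has at most $\Delta_j$ vertices. The forest $T_0$ has no edges.

Given $T_j$, write $\delta=\delta_j$. Contract each component of $T_j$ to a *node*, obtaining a connected graph $\bar G$. Choose a $\delta^2$-net of $\bar G$ of size at most $1+n/\delta^2$. Let $F$ be a subtree of $\bar G$ that contains the net and has as few nodes as possible.

Extend $F$ to a spanning tree $\bar T$ of $\bar G$ by joining each node outside $F$ to a neighbour that is closer to $F$. For $x\in F$, the *region* of $x$ is its component in $\bar T-E(F)$. It has depth less than $\delta^2$. We identify sets of nodes with the corresponding sets of vertices of $G$.

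Represent each edge of $\bar T$ by an edge of $G$, and add these edges to $T_j$. This gives a spanning tree $T'_j$ of $G$. Apply Lemma IV.4(b) to $\bar T$ with $t=\delta^3$, and delete the corresponding edges from $T'_j$ to obtain $T_{j+1}$. At most $n/\delta^3$ edges are deleted, and paths in $T_{j+1}$ have at most $\Delta_{j+1}$ vertices. Once $\delta_j^3>n$, the forest $T_{j+1}$ is a tree. This tree is $T$.

*Choosing the scale.* If $q>n/64$, we cover the hinges by single vertices. Otherwise take the largest $j$ with $q\le n/\delta_j^3$. We use the objects from step $j$, and write $\Delta=\Delta_j$, $\delta=\delta_j$ and $T'=T'_j$. Since $n/q<\delta_{j+1}^3=O(\Delta^{42})$, it suffices to cover the hinges by $O(n\Delta/\delta)=O(n/\Delta)$ threads.

All leaves of $F$ belong to the net. Mark the net, the nodes of degree at least three in $F$, and at most $n/\delta^2$ further nodes, so that the unmarked nodes of $F$ form paths with at most $\delta^2$ nodes each. Call these paths *segments*. There are $O(n/\delta^2)$ segments, and $O(n/\delta^2)$ edges of $F$ at marked nodes. The *cell* of a segment is the union of the regions of its nodes. Each cell spans a subtree of $T'$, and exactly two edges of $T'$ leave it.

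*Few regions have edges leaving their cell.* Call a node of a segment *leaky* if some edge of $G$ joins its region to a vertex outside its cell. We claim that there are $O(n/\delta)$ leaky nodes.

At most $n/\delta$ regions have depth at least $\delta$. Also, only $O(n/\delta)$ nodes are among the first or last $2\delta$ nodes of their segments. Let $x$ be a segment node of neither kind, and suppose that it is leaky. Then a node $u$ in its region is adjacent to a node $u'$ in the region of some $y\in F$ outside the segment.

The distance from $u$ to $F$ is at most $\delta-1$, so the distance from $u'$ to $F$ is at most $\delta$. Thus $x$ and $y$ are joined by a path with at most $2\delta-1$ inner nodes. The path from $x$ to $y$ in $F$ starts with $2\delta$ further nodes of the segment. Delete these nodes and add the new path. The result is a smaller tree containing the net. This contradiction proves the claim.

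*Hinges outside intact cells.* Every hinge lies on the path in $T$ from some $x_i$ to $y_i$. Remove from these $q$ disjoint paths the edges that are not in $T_{j+1}$. There are at most $n/\delta^3$ such edges. We obtain at most $2n/\delta^3$ disjoint paths in $T'$, which we call *strands*.

Call a cell *broken* if it contains an end of a strand, an end of an edge of $T'$ that is not in $T_{j+1}$, or an end of one of the $q-1$ deleted edges. Otherwise call it *intact*. There are $O(n/\delta^3)$ broken cells.

Each strand projects to a path in $\bar T$, and has at most $\Delta$ vertices in each node that it visits. It visits at most $2\delta^2$ nodes outside $F$. When it visits a node of $F$, either it uses an edge of $F$ at that node or it visits no other node of $F$. No edge is used by two strands. The total number of visits to nodes outside intact cells is therefore
$$O\big(\delta^2\cdot n/\delta^3+n/\delta^2\big)=O(n/\delta).$$
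We cover the $O(n\Delta/\delta)$ hinges outside intact cells by single vertices.

*Hinges inside an intact cell $W$.* The cell lies within one $Q_i$. A strand that meets $W$ must use both edges of $T'$ that leave $W$. So at most one strand meets $W$, and inside $W$ it visits only the nodes of the segment. If no strand meets $W$, there is nothing to cover. Otherwise let $x$ and $y$ be the first and last vertices of the strand in $W$. Any $x$–$y$ path in $G[W]$ can replace this part of the path from $x_i$ to $y_i$. It therefore suffices to cover the set $C$ of hinges of $(W,x,y)$.

Let $R$ be the region of a leaky node of $W$. Say that $R$ *exposes* $c\in C$ if $G[W]$ has a path from $c$ to $R$, possibly of length zero, that contains no other vertex of $C$. The set $R$ is connected and contains at most $\Delta$ vertices of $C$, and the torso of $G[W]$ on $C$ is a path. If $R$ meets $C$, it does so in an interval of that path, and it exposes only this interval and its two neighbours. If $R$ misses $C$, the vertices that it exposes are pairwise adjacent in that path. In both cases $R$ exposes at most $\Delta+2$ vertices.

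A path of $G$ that starts at an unexposed vertex cannot leave $W$ before it reaches another vertex of $C$. So every run of consecutive unexposed vertices is a bare path of $G\langle C\rangle$, and hence a thread of $G$. If $W$ has $a$ leaky nodes, then $C$ is covered by at most $2(\Delta+2)a+1$ threads. Summing over the cells gives $O(n\Delta/\delta)$ threads, as required. ∎

Fix this tree $T$ from now on. A *partition* will mean a partition $\mathcal B$ of $E(T)$ into subtrees, called *blocks*. We also regard blocks as vertex sets. A *boundary vertex* is one that lies in two or more blocks. Since $\sum_{B\in\mathcal B}|B|=n-1+|\mathcal B|$, every $X\subseteq V$ satisfies
$$\mathbb E\big[\text{number of blocks that meet }\mathcal D\cap X\big]\le p\,(|X|+|\mathcal B|). \tag{2}$$
Put $\alpha=1/(84\sigma)$.

**Lemma IV.6.** *Let $1\le t\le m$, and let $Z\subseteq V$ satisfy $1\le|Z|\le15n/t$. There are sets $Z\subseteq Z'\subseteq X$, and two subsets (*lanes*) of each component of $T-Z'$, with the following properties.*

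*(a) $|X|=O(Knt^{-\alpha})$, and the two lanes of a component meet only within $X$.*

*(b) Let $B$ be a block of a partition whose boundary vertices lie in $Z$. Take $Z'\cap B$ together with either lane of each component contained in $B$. The resulting set, called a* backbone *of $B$, is connected in $G$.*

*Proof:* Let $Z'$ consist of $Z$ and the vertices of degree at least three in the smallest subtree of $T$ containing $Z$. Then $|Z'|\le2|Z|$. Every component of $T-Z'$ is joined to $Z'$ by one or two edges of $T$, and fewer than $|Z'|$ components are joined by two.

If a component $Q$ is joined by one edge, both its lanes are empty. Otherwise let $x,y\in Q$ be the ends of the two edges. The lanes are then two $x$–$y$ paths in $G[Q]$ that meet only in the hinges of $(Q,x,y)$. Let $X$ consist of $Z'$ and all these hinges.

Delete the two joining edges of every such $Q$ and apply Lemma IV.5. It shows that $X$ is covered by $O(nt^{-1/42})$ threads, which we may take to be disjoint. Those with fewer than $t^{1/84}$ vertices cover $O(nt^{-1/84})$ vertices. The others cover at most $\tau(t^{1/84})\le Knt^{-\alpha}$ vertices. This proves (a).

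A component of $T-Z'$ contains no boundary vertex, so it lies in a single block together with its joining edges. The tree path between two vertices of $Z'\cap B$ stays in $B$. Its passage through any component can be replaced by either lane of that component. This proves (b). ∎

Two backbones of $B$ are *opposite* if they choose differently in every component. Opposite backbones meet only within $X$.

### B. Multi-Stage Algorithm

Let $\sqrt{\log m}\le K\le m$, and let the prior satisfy (1). Until the proof of Theorem IV.10, we assume that
$$m^{\alpha}\ge K^{200}. \tag{3}$$
Put $s=m^{1/4}$ and $\rho=s^{\alpha/2}$, so that $\rho\ge K^{25}$. Define
$$\rho_1=K^{20},\qquad \log\rho_{r+1}=\min\Big\{\frac{(\log\rho_r)^2}{10},\ \log\rho\Big\},$$
$$b_1=m/\rho_1,\qquad b_{r+1}=\max\{s,\ b_r/\rho_{r+1}\}.$$
Let $r^*$ be the first index with $b_{r^*}=s$. The quantity $(\log\rho_r)/10$ starts at $2\log K$ and is squared at each step until $\rho_r=\rho$. Hence $\rho_r=\rho$ for all $r\ge\beta+1$. Since $\rho=m^{\alpha/8}$, we get
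$$r^*\le\beta+O(\sigma). \tag{4}$$

Apply Lemma IV.4(a) repeatedly, with the bounds
$$m/K,\ m/K^2,\ \dots,\ m/K^{20}=b_1,\ b_2,\ \dots,\ b_{r^*}=s,$$
to obtain nested partitions. The blocks into which a block is cut are its *children*. Let $\mathcal B_r$ be the partition with bound $b_r$, and call the blocks of $\mathcal B_{r^*}$ *small*. The bounds at least halve at every step except possibly the last. So $|\mathcal B_r|\le13n/b_r$, and each block of $\mathcal B_1$ contains at most $13b_1/s$ small blocks.

Let $Z$ be the set of boundary vertices of $\mathcal B_{r^*}$. Apply Lemma IV.6 to $Z$ with $t=s$. This gives a set $X$ and backbones for all blocks. Every small block contains a vertex of $Z$. Hence a backbone of $B$, together with any collection of small blocks of $B$, is an admissible test.

Call a block *unlucky* if it contains a defective in $X$, or if one of its small blocks contains at least two defectives.

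**Lemma IV.7.** *For each $B\in\mathcal B_r$ and each integer $j\ge1$ there is a family $\mathcal F(B,j)$ of $O(j4^j\log m)$ admissible tests with the following property. If $B$ is not unlucky and contains at most $j$ defectives, then every small block of $B$ without a defective is contained in a negative test of the family.*

*Proof:* Choose a backbone of $B$ by picking lanes independently and uniformly. Add each small block of $B$ independently with probability $1/2$.

Fix a set of defectives as in the statement, and a small block $A$ that avoids it. Each defective lies outside $Z'$, in exactly one small block, and in at most one lane. Different defectives lie in different components of $T-Z'$. So the test contains $A$ and is negative with probability at least $2^{-2j-1}$. There are at most $m^{j+1}$ choices of the defective set and $A$. By a union bound, $O(j4^j\log m)$ independent tests work for all these choices with positive probability. ∎

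Put $j_r=\lfloor(\log\rho_r)/4\rfloor$. Algorithm 1 confines the defectives to a few small blocks, called *suspects*, and then searches these with Algorithm 2.

---
**Algorithm 1** BlockFinder: identifies $\mathcal D$.

1. Test all blocks of the coarsest partition. In each of the next 19 stages, test the children of the positive blocks. This finds the positive blocks of $\mathcal B_1$.
2. For each positive $B\in\mathcal B_1$, in three stages:
   - Test two opposite backbones. Continue if one of them, $Y$, is negative.
   - Give the small blocks of $B$ distinct binary labels. For each bit, test $Y$ together with the small blocks in which that bit is 1. Continue if the outcomes form the label of a small block $A$.
   - Test $Y$ together with all small blocks of $B$ other than $A$. If this is negative, make $A$ a suspect.

   If no suspect was produced, declare $B$ *open*.
3. For $r=1,\dots,r^*-1$, run $\mathcal F(B,j_r)$ on every open $B\in\mathcal B_r$. If all but at most $j_r$ small blocks of $B$ are contained in negative tests, make the exceptions suspects. Otherwise declare the children of $B$ open. At the end, make all open small blocks suspects.
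4. Test each suspect $A$. If it is positive, run Algorithm 2 on $A$. If that returns a vertex $v$, test $\{v\}$ and each component of the tree $A-v$. Unless this confirms that $v$ is the only defective in $A$, test every vertex of $A$ individually.
---

The algorithm is correct for every $\mathcal D\subseteq V$, because every vertex is eventually contained in a negative test or tested alone.

**Lemma IV.8.** *Step 3 and the tests of the suspects themselves have total cost $O(r^*d)$.*

*Proof:* Since $\log^2m\le K^4\le\rho_r^{0.2}$, an open block of $\mathcal B_r$ accounts for $O(\rho_r^{0.7})$ tests, including the tests of its suspects.

By (1), the expected number of small blocks with at least two defectives is $O\big((n/s)(ps)^2\big)=O(ds/m)$. Together with (2), this shows that the expected number of unlucky blocks in any $\mathcal B_r$ is
$$O\big(Kds^{-\alpha}+d/s+ds/m\big)=O(d\rho^{-1.9}). \tag{5}$$

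Suppose that $B\in\mathcal B_1$ has exactly one defective and is not unlucky. Then one of the opposite backbones is negative, and step 2 produces a suspect. The expected number of blocks of $\mathcal B_1$ with at least two defectives is $O(d/\rho_1)$. So the open blocks of $\mathcal B_1$ cost $O(d)$.

Now let $r<r^*$. By Lemma IV.7, the children of $B\in\mathcal B_r$ are opened only if $B$ is unlucky or has more than $j_r$ defectives. We have $p|B|\le2/\rho_r$ and $\sum_{B\in\mathcal B_r}p|B|\le2d$. By (1), the expected number of blocks with more than $j_r$ defectives is at most
$$\sum_{B\in\mathcal B_r}(p|B|)^{j_r+1}\le2d\,(2/\rho_r)^{j_r}\le 2d\cdot2^{-(\log\rho_r)^2/5}\le2d\,\rho_{r+1}^{-2}.$$
The middle inequality holds because $\log\rho_r\ge25$. By (5), the expected number of blocks whose children are opened is thus $O(d\rho_{r+1}^{-1.9})$. Each has $O(\rho_{r+1})$ children, and each child accounts for $O(\rho_{r+1}^{0.7})$ tests. So the open blocks of $\mathcal B_{r+1}$ also cost $O(d)$. ∎

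It remains to search a small block, which usually holds a single defective. Here we use the fact that one tree $T$ serves all scales.

Put $t_i=K^{2^i/\alpha}$ for $i\ge0$, and let $J$ be the first index with $t_J\ge s$. Then $J=O(\log\log m)$. By (3) we have $J\ge1$, and so $t_J<s^2$. For each $i<J$, apply Lemma IV.6 with $t=t_i$ to the union of $Z$ and a $t_i$-net of $T$ of size at most $1+n/t_i$. This gives *backbones of scale $i$* and a set $X_i$ with
$$|X_i|=O\big(nK^{1-2^i}\big). \tag{6}$$
In a small block $A$, every vertex is at tree distance less than $t_i$ from each backbone of $A$ of scale $i$. Indeed, its tree path to the net either stays in $A$ or first reaches a vertex of $Z\cap A$.

---
**Algorithm 2** VertexFinder: locates a lone defective in a positive small block $A$.

1. For all $i<J$ in parallel, test two opposite backbones of $A$ of scale $i$.
2. Let $i$ be the least scale with a negative backbone $Y$. Let $Y_h$ be the set of vertices of $A$ within tree distance $h$ of $Y$. If no backbone is negative, put $i=J$ and $Y_0=\emptyset$, and let $Y_h$ be the ball of radius $h-1$ in the tree $A$ around a fixed vertex.
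3. The sets $Y_h$ are connected and nested, and the first positive one has $1\le h\le2t_i$. Find it by a multiway search in $4/\alpha$ stages, with at most $\lceil(2t_i)^{\alpha/4}\rceil$ tests per stage.
4. Give the vertices of $Y_h\setminus Y_{h-1}$ distinct binary labels. For each bit, test $Y_{h-1}$ together with the vertices in which that bit is 1. Return the vertex whose label is formed by the outcomes, if there is one.
---

If $Y_{h-1}$ is empty, then $Y_h$ is a single vertex and the last step needs no test. Otherwise each labelled vertex has a neighbour in $Y_{h-1}$, so the tests are admissible. If $A$ has exactly one defective, Algorithm 2 returns it.

**Lemma IV.9.** *After the suspects have been tested, the rest of step 4 of Algorithm 1 takes $O(\sigma)$ stages and has cost at most $d\log s+O(\sigma Kd)$.*

*Proof:* The number of stages is $4/\alpha+4$. Every small block uses $O(\sigma s)$ tests in the worst case. So the blocks with at least two defectives cost $O(\sigma s\cdot ds/m)=O(\sigma d)$.

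Consider the small blocks with exactly one defective. By (2), their expected number is at most $d(1+13/s)$. In each, steps 1 and 4 of Algorithm 2 use at most $\log s+O(\log\log m)$ tests. The total is at most $d\log s+O(Kd)$. Confirming the answer $v$ takes $1+\deg_A(v)$ tests. These degrees sum to $2(n-1)$ over all $A$ and $v$, so the confirmations cost $O(d)$.

At scale $i$, step 3 of Algorithm 2 uses $O(\sigma K^{2^{i-2}})$ tests. If a scale $i\ge1$ is selected, both backbones of scale $i-1$ were positive, so the defective lies in $X_{i-1}$. We have $1/s\le1/t_{i-1}\le K^{-2^{i-1}}$. By (2) and (6), the expected number of blocks with such a defective is $O(dK^{1-2^{i-1}})$. Step 3 therefore costs
$$O(\sigma d)\Big(K^{1/4}+\sum_{i\ge1}K^{1-2^{i-2}}\Big)=O(\sigma Kd).\qquad∎$$

We can now state the guarantee for an arbitrary graph.

**Theorem IV.10.** *Let $G$ be any connected graph, let $m=n/d$ exceed an absolute constant, and let $\sqrt{\log m}\le K\le m$. There is a deterministic algorithm that identifies every defective set in at most $\beta+O(\sigma)$ stages. Under every prior satisfying (1), its cost is at most*
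$$d\log m+O(\sigma Kd).$$

*Proof:* Suppose first that (3) holds, and use Algorithm 1. By (4) and Lemma IV.9, it has $\beta+O(\sigma)$ stages.

By (2), every partition has at most $2d$ positive blocks in expectation. The coarsest partition has $O(Kd)$ blocks, so step 1 costs $O(Kd)$. Step 2 is applied to at most $d(1+13/s)$ blocks in expectation, with at most $\log(b_1/s)+O(1)$ tests for each. It therefore costs at most $d\log(m/s)+O(d)$. Adding the bounds of Lemmas IV.8 and IV.9, and using $\beta\le K$, gives the claim.

If (3) fails, then $\log m/\log K=O(\sigma)$, and plain splitting as in [1] suffices. Take nested partitions with bounds $\max\{1,m/K^i\}$ for $i=1,\dots,\lceil\log m/\log K\rceil$. Test all blocks of the first partition, and in each later stage the children of the positive blocks. Finally, test both ends of each positive one-edge block. This takes $O(\sigma)$ stages, each of cost $O(Kd)$. ∎

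**Corollary IV.11.** *Assume the uniform prior, and let $m$ exceed an absolute constant.*

*(a) On every 3-connected graph, cost $d\log m+O(d\sqrt{\log m})$ is achieved in*
$$\log\frac{\log\log m}{\log\log\log m}+O(1)$$
*stages. On $G_{n,w}$, with $n$ and $d$ as in Theorem IV.3, this many stages are necessary up to an additive constant, even for cost $d\log^2m$.*

*(b) On every 3-connected graph and for $2\log m\le K\le m$, cost $Kd$ is achieved in $\beta+O(1)$ stages.*

*(c) On every connected graph and for $\log^3m\le K\le m$, the least number of stages that achieves cost $Kd$ lies between $\sigma/9$ and $\beta+O(\sigma)$.*

*Proof:* For (a), recall that $\sigma=1$. Apply Theorem IV.10 with $K=\sqrt{\log m}$ and Theorem IV.3 with $K=\log^2m$.

For (b) and (c), apply Theorem IV.10 with $\sqrt K$ in place of $K$. This increases $\beta$ by at most 1. It at most doubles $\sigma$, because $\tau(L)\le n$ and $\min\{1,x\}\le\sqrt x$. The cost is $d\log m+O(d\sqrt K)$ in case (b) and $O(d\sqrt K\log m)$ in case (c). In both cases it is at most $Kd$. The lower bound in (c) is Theorem IV.2. ∎

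For a fixed integer $i\ge1$ and large $m$, taking $\log K=(\log m)^{2^{-i}}$ in (b) shows that $i+O(1)$ stages achieve cost $d\cdot2^{(\log m)^{2^{-i}}}=d\,m^{o(1)}$ on every 3-connected graph.

## V. Conclusion

For random defectives and large $n/d$, every 3-connected graph admits testing at the unconstrained counting bound in a triple-logarithmic number of stages. Rings of constant width show that this number is sharp when $n^\epsilon\le d\le n^{1-\epsilon}$. On an arbitrary connected graph, and for budgets of at least $d\log^3(n/d)$ tests, long threads account for any further need for adaptivity, up to a constant factor. It remains open to characterize the graphs on which the term $\beta$ can be dropped, and to find the corresponding trade-off for noisy tests.
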